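# What Larger Slates Buy in Multi-Dueling Bandits: Optimal Regret–Switching Trade-offs under Winner Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dueling bandits, a learner shows a slate of $m$ out of $K$ arms and is told only which one wins. Optimal regret is known to be attainable with just two distinct arms per slate. Is there anything to gain from the other $m-2$ slots? We show that they let the learner change its slate far less often. With $S$ changes in $T$ rounds and $m\le K/2$, the minimax expected regret against arbitrary preferences is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{KT}{mS}+\frac{T}{m}\sqrt{\frac KS}\Big\}\Big).$$
Over long horizons, the number of changes needed for near-optimal regret therefore falls *quadratically* in $m$. The two terms involving $S$ cannot be improved even if all $\binom m2$ pairwise probabilities in the slate are revealed exactly. Two-arm slates obtain none of this saving, and changing the slate at predetermined times saves at most a factor $m$. The last term scales with the size of preference cycles. It also disappears under a fixed Condorcet winner, where we give a best-of-both-worlds algorithm.

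## 1 Introduction

Multi-dueling bandits model ranking and recommendation systems that display several items and record one choice. Under the pairwise-subset choice model of Saha and Gopalan (2018), the size of the display has so far played almost no role. The `MetaDueling` reduction of Akash, Gajane and Singh (2026) fills all $m$ slots with copies of two arms, and it is optimal for both stochastic and adversarial preferences with a Condorcet winner. Those authors ask whether the $\binom m2$ comparisons inside a slate could be put to better use. For regret alone, their lower bounds leave only constant factors.

Their reduction, however, draws a new slate in every round, whereas a storefront or a live experiment often has to stay in place for many users. We ask: *how often must the slate change, and does comparing more arms reduce that number?*

### 1.1 Contributions

1. **General Setting: The `Encore` Procedure.** We hold a random slate for a block of rounds, and occasionally replace it with one that favors its recent winners. The gain from this replacement offsets the part of the estimation variance that a larger slate cannot average out. This yields the bound in the abstract, with the last term scaled by the cyclicity of the preferences (Theorem 4.1).

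2. **Condorcet Setting: The `SlateUrn` Algorithm.** Under the assumption of Akash et al., we obtain regret $\widetilde O(\sqrt{KT}+KT/(mS))$. With $\widetilde O(\sqrt T+\sqrt{KT}/m)$ switches, the same algorithm has logarithmic regret on stochastic instances (Theorem 5.1).

3. **Lower Bounds.** Both worst-case rates are optimal up to logarithms. We also show that the quadratic saving needs both many distinct arms and switching times that are not predetermined (Theorems 4.2 and 4.3).

The table gives the number of switches needed for regret $\widetilde O(\sqrt{KT})$ when $T\gg K\ge 2m$, ignoring logarithms.

| Learner | Arbitrary preferences | Fixed Condorcet winner |
|---|---|---|
| Two distinct arms per slate | at least $T$ | at least $\sqrt{KT}$ |
| Predetermined switching times | at least $T/m$ | $\sqrt{KT}/m$ |
| Unrestricted | $T/m^2+\sqrt{KT}/m$ | $\sqrt{KT}/m$ |

### 1.2 Related work

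Saha and Gopalan (2018), Gajane (2024) and Akash et al. (2026) all obtain regret rates that do not improve with $m$. The last of these builds on the dueling algorithm of Saha and Gaillard (2022). Saha and Gopalan (2019) likewise find no benefit from larger sets for PAC learning with Plackett–Luce winner feedback. Batched dueling bandits (Agarwal et al., 2022) limit how often the learner adapts, but allow many different pairs within a batch.

For multi-armed bandits with $S$ switches, mini-batching (Arora et al., 2012) gives regret of order $T\sqrt{K/S}$, and this is optimal up to logarithms (Dekel et al., 2014; Altschuler and Talwar, 2018). Amir et al. (2022) study best-of-both-worlds guarantees with switching costs. Shi et al. (2022) show that observing two numerical losses lowers the switching-cost rate from $T^{2/3}$ to $\sqrt T$, and Cesa-Bianchi et al. (2026) treat general feedback graphs. It is thus known that comparisons can make switching cheaper. Our subject is the dependence on slate size under winner feedback, which to our knowledge has not been studied.

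The closest technique is that of Gan (2026), who uses loss-triggered detours to cancel temporal correlations within a block and gains a polylogarithmic factor for multi-armed bandits. Our replacement slate plays a similar role. We also use random dyadic windows (Drucker, 2013), independently sampled slots (Sui et al., 2017), and a hybrid regularizer (Bubeck et al., 2018). Our bonuses follow Lee et al. (2020), Foster et al. (2020), and Zimmert and Lattimore (2022). `SlateUrn` is related to the urns of Laslier and Laslier (2017). The main lower bound uses a matrix version of the multi-scale walk of Dekel et al. (2014).

## 2 Preliminaries

Throughout, $2\le m\le K\le T$ and $\lambda:=4\ln(KT)$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\lambda$. An oblivious environment fixes matrices $P_t\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$. We work with the skew-symmetric margins $M_t(i,j):=2P_t(i,j)-1$, and write $M_D:=\sum_{t\in D}M_t$ for a set $D$ of rounds.

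**Choice Model.** A slate is a multiset of $m$ arms. We identify it with the vector $x_t$, where $x_t(i)$ is the fraction of slots holding arm $i$. Two different slots are drawn uniformly at random and duel according to $P_t$. The learner sees only the winning arm $w_t$. This is the pairwise-subset choice model:
$$\Pr[w_t=i\mid x_t]=x_t(i)\Big(1+\tfrac{m}{m-1}(M_tx_t)_i\Big)\le 2x_t(i).\tag{1}$$

**Switches.** The number of switches is $1+|\{t\ge2:x_t\ne x_{t-1}\}|$. The learner has a budget of $S\ge1$ switches.

**General Setting.** In the manner of Dudík et al. (2015), regret is measured against the best arm in hindsight:
$$R_T(a):=\sum_{t=1}^T\sum_i x_t(i)\big(P_t(a,i)-\tfrac12\big)=\frac12\sum_{t=1}^T(M_tx_t)_a,\qquad R_T:=\max_aR_T(a).$$
A sequence has *cyclicity at most* $\chi\in[0,3]$ if
$$|M_t(i,j)+M_t(j,k)+M_t(k,i)|\le\chi\quad\text{for all }t,i,j,k.$$
Every sequence satisfies this with $\chi=3$. The case $\chi=0$ is the linear utility model $M_t(i,j)=u_t(i)-u_t(j)$.

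**Condorcet Setting.** This is the setting of Akash et al. (2026).

**Assumption 2.1 (Fixed Condorcet Winner).** Some arm $a^\star$ has $M_t(a^\star,i)\ge0$ for all $t$ and $i$.

Here the regret is $R_T^{\mathrm C}:=R_T(a^\star)$. An instance is *stochastic* if $P_t=P$ for all $t$ and $\Delta_i:=P(a^\star,i)-\frac12>0$ for $i\neq a^\star$.

## 3 The Encore Procedure

### 3.1 Holding a Random Slate

To *hold a slate from $p$ on $D$* means to draw its $m$ slots independently from the distribution $p$ and play the resulting slate $x$ in every round of $D$. The *surplus* of arm $i$ is
$$Y_i:=\sum_{t\in D}\big(\mathbb 1[w_t=i]-x(i)\big).$$
The surpluses sum to zero.

**Lemma 3.1 (Surplus Statistics).** Let $g_i=(M_Dp)_i$ and $s_i=\sum_jp_jM_D(i,j)^2$. Then
$$\mathbb E Y_i=p_ig_i,\qquad \mathbb EY_i^2\le p_i\Big(p_i+\frac1m\Big)\Big(g_i^2+\frac{2s_i}m+2m|D|\Big).$$

*Proof.* See Appendix A.1.

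This lemma shows where a factor $m^2$ can come from. When $p_i\le 1/m$, the term $s_i$ is divided by $m$ twice: the slate scores $m$ arms at once, and it scores each against $m-1$ opponents. The obstacle is $g_i^2$, which is divided only once. But large scores mean that some arms keep winning for a stretch of time, and the learner can profit by replaying them.

### 3.2 Algorithm Description

Let $B$ be a block of $\tau=2^L\ge m$ consecutive rounds, and let $0<\theta\le1/(\tau L)$. A *sibling pair* $(I,J)$ consists of the left and right halves of a dyadic subinterval of $B$.

> **Algorithm 1: `Encore`$(q,B,\theta)$**, for a distribution $q$ with full support
>
> 1. Select each sibling pair $(I,J)$ with probability $\theta\ell(1-\ell/\tau)$, where $\ell=|I|$. With the remaining probability, set $I=J=\emptyset$.
> 2. Hold a slate from $q$ on $B\setminus J$, and let $Y$ be its surplus.
> 3. If $J\neq\emptyset$, then at the start of $J$ let $\nu$ be the empirical distribution of the winners in $I$. Hold a new slate from $p=(q+\nu)/2$ on $J$, and let $Y'$ be its surplus.
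> 4. Return $\widehat G_i=Y_i/q_i+Y'_i/p_i$, omitting the second term if $J=\emptyset$.

The probabilities in line 1 total at most $\theta\tau L/2<1$. A block uses at most three switches.

### 3.3 Offsetting the Variance

Let $r=\sum_{t\in B}M_tx_t$, which is twice the block's regret vector. Set
$$\omega_i=1+\frac1{mq_i},\qquad V=m\tau+\frac{\chi^2\tau^2}m.$$

**Lemma 3.2 (Block Guarantee).** Suppose the cyclicity is at most $\chi$. There is a number $\mathcal E\ge0$, determined by $q$ and $(M_t)_{t\in B}$, such that:

1. $\mathbb E\widehat G=\mathbb Er$.
2. $\mathbb E\langle q,r\rangle\le\frac\theta8(V-\mathcal E)$.
3. $\sum_iq_i\,\mathbb E\widehat G_i^2/\omega_i\le66(V+\mathcal E)$.
4. $\operatorname{Var}(r_i)\le22(V+\mathcal E)$ for every $i$.
5. $|\widehat G_i|\le2\tau/q_i$ and $\Pr[|\widehat G_i|>15\lambda\tau\omega_i]\le4e^{-\lambda}$ for every $i$.

*Proof.* See Appendix A.2.

The quantity $\mathcal E$ can be of order $\tau^2$. Its negative sign in part 2 lets us cancel it without estimating it.

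## 4 Main Results: General Setting

### 4.1 Regret Guarantee

We run mirror descent over blocks, on $\mathcal Q=\{q:\sum_iq_i=1,\ q_i\ge1/(KT)\}$. Let $\tau$ be the least power of two that is at least $\max\{m,6T/S\}$, and put
$$\gamma=\min\Big\{\frac1{1280\lambda\tau},\ \lambda\sqrt{\frac K{T(m^2+\chi^2\tau)}}\Big\},\qquad \theta=1280\gamma,$$
$$\psi(q)=\frac{12\lambda}\gamma\sum_i\Big(q_i\ln q_i-\frac{\ln q_i}m\Big).$$
Write $\mathcal D_\psi$ for the Bregman divergence of $\psi$. If $\tau>T$, the learner simply keeps one slate throughout.

> **Algorithm 2: `Encore-MD`**
>
> Start with $q_1$ uniform and $\bar\omega_0=0$. For the $b$-th block $B_b$ of $\tau$ rounds:
>
> 1. Obtain $\widehat G_b$ from `Encore`$(q_b,B_b,\theta)$.
> 2. Set $\omega_{b,i}=1+1/(mq_{b,i})$ and $\bar\omega_{b,i}=\max\{\bar\omega_{b-1,i},\omega_{b,i}\}$.
> 3. Let $\widetilde G_{b,i}$ be $\widehat G_{b,i}$ clipped to $[-\omega_{b,i}/(2\gamma),\ \omega_{b,i}/(2\gamma)]$.
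> 4. Set $c_{b,i}=\frac{2\lambda}\gamma(\bar\omega_{b,i}-\bar\omega_{b-1,i})$ and $h_{b,i}=\widetilde G_{b,i}+\gamma\widetilde G_{b,i}^2/\omega_{b,i}+c_{b,i}$.
> 5. Set $q_{b+1}=\arg\max_{q\in\mathcal Q}\{\langle q,h_b\rangle-\mathcal D_\psi(q,q_b)\}$.

**Theorem 4.1 (Main Result: Regret with Few Switches).** `Encore-MD` makes at most $S$ switches. On every sequence of cyclicity at most $\chi$,
$$\mathbb E[R_T]=O\Big(\lambda\sqrt{KT}+\lambda^3K+\lambda^3\frac{KT}{mS}+\lambda\frac{\chi T}m\sqrt{\frac KS}\Big).$$

*Proof Sketch.* Estimation and sampling fluctuations cost at most $154\gamma(V+\mathcal E)$ per block. The replacement slate contributes $160\gamma(V-\mathcal E)$. Only $O(\gamma V)$ remains, and we balance it against a regularization cost of $O(\lambda^2K/(\gamma m))$. The complete proof is in Appendix B.1.

### 4.2 Lower Bounds

Below, $c>0$ is an absolute constant. *Submatrix feedback* reveals $P_t(i,j)$ exactly for all arms $i,j$ in the slate.

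**Theorem 4.2 (Lower Bounds with $d$ Distinct Arms).** Let $2\le d\le K/2$. Consider a learner that uses at most $d$ distinct arms per slate and at most $S$ switches in expectation.

1. On some sequence with cyclicity $0$ that satisfies Assumption 2.1, $\mathbb E[R^{\mathrm C}_T]\ge c\sqrt{KT}$.
2. On some sequence of the same kind, $\mathbb E[R_T^{\mathrm C}]\ge c\min\{T,\frac{KT}{dS}\}-1$.
3. On some sequence with cyclicity at most $\chi$,
$$\mathbb E[R_T]\ge c\min\Big\{T,\frac{\chi T}{d\lambda^{3/2}}\sqrt{\frac KS}\Big\}-1.$$

Parts 2 and 3 hold even under submatrix feedback.

*Proof Sketch.* Part 1 is the standard bound. For part 2, one arm dominates during one hidden interval. For part 3, a small advantage is concealed by a random walk of matrices with zero row sums. Concealing it on a new slate costs $O(d)$ in squared norm for each of $d$ arms, so the information per switch scales as $d^2$. See Appendices B.2 and B.3.

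**Theorem 4.3 (Predetermined Switching Times).** Let $K\ge4$. If a learner can switch only at $S$ deterministic times, then some sequence with cyclicity $0$ gives
$$\mathbb E[R_T]\ge cT\min\Big\{1,\sqrt{\frac K{mS}}\Big\}.$$

The proof is in Appendix B.2. Combining Theorem 4.1 with the case $d=m$ of Theorem 4.2, and using $R_T\ge R_T^{\mathrm C}$, gives the rate.

**Corollary 4.4 (Minimax Rate).** For $m\le K/2$, the minimax value of $\mathbb E[R_T]$ with $S$ switches and cyclicity at most $\chi$ is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{KT}{mS}+\frac{\chi T}m\sqrt{\frac KS}\Big\}\Big).$$

**Remark 4.5 (Comparison with Prior Work).** `MetaDueling` has $d=2$, whatever its base learner. Under a switching budget, its worst-case $\mathbb E[R_T]$ is therefore $\widetilde\Omega(\min\{T,T\sqrt{K/S}\})$. When $K\le S\le T/m^2$, `Encore-MD` improves on this by a factor $m$, up to logarithms.

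## 5 Condorcet Setting: The SlateUrn Algorithm

Assumption 2.1 permits large cycles among the suboptimal arms, so Theorem 4.1 retains its last term. A different property removes that term: the surplus of $a^\star$ has nonnegative mean in every slate.

### 5.1 Algorithm Description

The algorithm adds a multiple of each arm's surplus to its weight and discards arms whose weight has halved. Let $s=\lfloor S/\lambda\rfloor$. If $s=0$, it keeps one slate throughout.

> **Algorithm 3: `SlateUrn`**
>
> Start with $\mathcal C=[K]$. For epochs $e=0,1,\dots$, until round $T$:
>
> 1. Set $k=|\mathcal C|$, $N=2^e\lceil\lambda K\rceil$, $\tau=\lceil N/s\rceil$, and $\alpha^{-1}=8\sqrt{\lambda kN}+48\lambda\tau(1+k/m)$.
> 2. Reset $q$ to be uniform on $\mathcal C$. Divide the next $N$ rounds into at most $s$ blocks of length at most $\tau$.
> 3. In each block, hold a slate from $q$ and compute $\tilde q=q+\alpha Y$. Remove from $\mathcal C$ every arm with $\tilde q_i<1/(2k)$. Replace $q$ by the normalized restriction of $\tilde q$ to $\mathcal C$.

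The value $k$ stays fixed during an epoch. Since $\tilde q$ sums to one, some arm always survives. The switching times are deterministic.

### 5.2 Main Results: Condorcet Setting

**Theorem 5.1 (Best-of-Both-Worlds with Few Switches).** `SlateUrn` makes at most $S$ switches. Under Assumption 2.1 it satisfies both of the following.

**(i) Adversarial bound.** For every sequence,
$$\mathbb E[R_T^{\mathrm C}]=O\Big(\ln(2K)\Big(\sqrt{\lambda KT}+\lambda^2\frac{KT}{mS}\Big)\Big).$$

**(ii) Stochastic bound.** If the instance is stochastic and $S\ge\lambda^2(\sqrt T+\sqrt{KT}/m)$, then
$$\mathbb E[R_T^{\mathrm C}]=O\Big(\ln^2(2K)\sum_{i\ne a^\star}\frac{\ln T}{\Delta_i}\Big).$$

*Proof Sketch.* Within an epoch, $\ln q_{a^\star}$ grows by at least $\alpha$ times the regret, up to a fluctuation smaller than $\ln2$. So $a^\star$ survives, and the epoch costs at most $\ln(2K)/\alpha$. In the stochastic case, many arms can survive a long epoch only if many gaps are small. The complete proof is in Appendix C.

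**Remark 5.2 (Optimality).** By parts 1 and 2 of Theorem 4.2, the minimax Condorcet regret for $m\le K/2$ is $\widetilde\Theta(\min\{T,\sqrt{KT}+KT/(mS)\})$.

## 6 Extensions

The budget can be replaced by a price per switch.

**Corollary 6.1 (Switching Costs).** Let $m\le K/2$, and let the cyclicity be at most $\chi$. The minimax expected value of $R_T$ plus the number of switches is
$$\widetilde\Theta\big(\sqrt{KT}+K^{1/3}(\chi T/m)^{2/3}\big).$$

*Proof.* For the upper bound, apply Theorem 4.1 with $S=\lceil\sqrt{KT}+K^{1/3}(\chi T/m)^{2/3}\rceil$.

For the lower bound, suppose a learner guarantees the value $v$; necessarily $v\ge1$. Appendix B.3 uses the switching budget only under its null hypothesis. There $R_T\ge0$, so the expected number of switches is at most $v$. Part 3 of Theorem 4.2 thus applies with $S=v$, and solving for $v$ gives the second term. Part 1 uses no budget and gives the first. ∎

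## 7 Discussion and Conclusion

Larger slates do not improve the unconstrained regret rate, but they sharply reduce how often the display must change. The saving is linear in $m$ under a fixed Condorcet winner and, over long horizons, quadratic for arbitrary preferences. Winner feedback suffices for the whole saving.

Several questions remain. Our bounds have logarithmic gaps, and the lower bounds require $m\le K/2$. `Encore-MD` takes a bound on $\chi$ as input, although $\chi=3$ is always valid. Part 3 of Theorem 4.2 concerns $\mathbb E\max_aR_T(a)$, and the smaller quantity $\max_a\mathbb ER_T(a)$ might allow an even better dependence on $m$. Finally, we do not know whether the extra $\sqrt T$ switches in Theorem 5.1(ii) are needed when $m>\sqrt K$.

## A Proofs for the Encore Procedure

The standard facts (F1)–(F4) are stated in Appendix D.

### A.1 Proof of Lemma 3.1 (Surplus Statistics)

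Let $X_1,\dots,X_m$ be the slots, and let $f=M_D(i,\cdot)$, so that $f(i)=0$. Given the slate, the winners are independent, and (1) gives
$$\mu_i:=\mathbb E[Y_i\mid x]=\frac1{m(m-1)}\sum_{k\ne l}\mathbb 1[X_k=i]f(X_l),\qquad\operatorname{Var}(Y_i\mid x)\le2|D|x(i).\tag{2}$$
Hence $\mathbb EY_i=p_ig_i$.

The variable $\mu_i$ is a U-statistic with kernel $\frac12(\mathbb 1[j=i]f(j')+\mathbb 1[j'=i]f(j))$. Averaging the kernel over $j'\sim p$ gives $\frac12(\mathbb 1[j=i]g_i+p_if(j))$. When either expression is squared, the cross term vanishes because $f(i)=0$. In the notation of (F2), this gives $\zeta_1\le(p_ig_i^2+p_i^2s_i)/4$ and $\zeta_2\le p_is_i/2$. Therefore
$$\mathbb EY_i^2\le2|D|p_i+p_i^2g_i^2+\frac{p_ig_i^2+p_i^2s_i}m+\frac{2p_is_i}{m^2},$$
which is at most the stated bound. ∎

### A.2 Proof of Lemma 3.2 (Block Guarantee)

Write $G_D=M_Dq$ and $\langle u,v\rangle_q=\sum_iq_iu_iv_i$, with associated norm $\|\cdot\|$. Let $Q_j$ be the sum of $\|G_D\|^2$ over the dyadic subintervals $D$ of length $2^j$. Define
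$$\mathcal E:=\sum_{j=0}^L\frac{2^j}\tau Q_j.$$
Terms involving $I$ or $J$ are zero when these sets are empty. We have $\|G_B\|^2=Q_L\le\mathcal E$. The selection probabilities and $G_{B\setminus J}=G_B-G_J$ give
$$\mathbb E\big[\|G_I\|^2+\|G_J\|^2\big]\le\theta\tau\mathcal E\le\mathcal E,\qquad\mathbb E\|G_{B\setminus J}\|^2\le4\mathcal E.\tag{3}$$

**Step 1: Unbiasedness.** Apply Lemma 3.1 to the first slate given $(I,J)$, and to the second given $(I,J,p)$. Both $\widehat G$ and $r$ have expectation $\mathbb E[G_{B\setminus J}+M_Jp]$. This proves part 1. The same lemma gives
$$\mathbb E[\nu_i\mid I,J]=q_i\big(1+G_I(i)/\ell\big),\qquad\text{so}\qquad\mathbb E[p_i\mid I,J]\le\tfrac32q_i.\tag{4}$$

**Step 2: The gain from replaying winners.** Skew-symmetry and (4) give
$$\mathbb E[\langle q,r\rangle\mid I,J]=\tfrac12q^\top M_J\,\mathbb E[\nu\mid I,J]=-\frac{\langle G_I,G_J\rangle_q}{2\ell}.$$
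The sum of $2\langle G_I,G_J\rangle_q$ over sibling pairs with $\ell=2^j$ is $Q_{j+1}-Q_j$. Summation by parts yields
$$\mathbb E\langle q,r\rangle=-\frac\theta4\sum_{j=0}^{L-1}\Big(1-\frac{2^j}\tau\Big)(Q_{j+1}-Q_j)
=-\frac\theta4\Big[\sum_{j=1}^L\frac{2^{j-1}}\tau Q_j-\Big(1-\frac1\tau\Big)Q_0\Big].$$
The bracket is at least $\mathcal E/2-Q_0$, and $Q_0\le\tau\le V/2$. This proves part 2.

**Step 3: Variation across opponents.** For $D\subseteq B$, let $v_D(i)=\sum_jq_j(M_D(i,j)-G_D(i))^2$. Sum the cyclicity condition over $D$ and average its third arm over $q$. This gives
$$|M_D(i,j)-G_D(i)+G_D(j)|\le\chi\tau.$$
Hence $v_D(i)\le2\|G_D\|^2+2\chi^2\tau^2$. Since $m\ge2$,
$$v_D(i)/m\le\|G_D\|^2+2V.\tag{5}$$

**Step 4: The effect of $\nu$.** Fix $(I,J)$ and $i$. Put
$$z_i=(M_J(\nu-q))_i=\frac1\ell\sum_{t\in I}f(w_t),\qquad f(j)=M_J(i,j)-G_J(i).$$
We bound the three components of its second moment.

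- By (4), the mean of $z_i$ is $\ell^{-1}\sum_jq_jG_I(j)M_J(i,j)$. Its absolute value is at most $\|G_I\|$.
- Given the first slate, the $f(w_t)$ are independent and lie in an interval of length $2\ell$. The conditional variance of $z_i$ is thus at most $\ell\le V$.
- The conditional mean of $z_i$ is a U-statistic whose kernel at $(j,j')$ is a convex combination of $f(j)$ and $f(j')$. So $\zeta_2\le2v_J(i)$, and by (F2) its variance is at most $4v_J(i)/m$.

By (5) and (3),
$$\mathbb Ez_i^2\le\mathbb E\big[\|G_I\|^2+4\|G_J\|^2\big]+9V\le4\mathcal E+9V.\tag{6}$$

**Step 5: Second moments of the estimator.** Let $D=B\setminus J$. For the first slate, $s_i=G_D(i)^2+v_D(i)$. Lemma 3.1, (5) and (3) give
$$\sum_i\frac{q_i}{\omega_i}\mathbb E(Y_i/q_i)^2\le4\,\mathbb E\|G_D\|^2+6V\le16\mathcal E+6V.$$
For the second slate, $M_Jp=G_J+z/2$, and $p\ge q/2$ implies $1+1/(mp_i)\le2\omega_i$. Lemma 3.1 and (4) give
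$$\sum_i\frac{q_i}{\omega_i}\mathbb E(Y_i'/p_i)^2\le2\sum_iq_i\,\mathbb E\Big[2G_J(i)^2+\frac{z_i^2}2+\frac3m\big(G_J(i)^2+v_J(i)\big)+2V\Big].$$
By (3), (5) and (6), this is at most $17\mathcal E+25V$. Adding the two bounds and doubling proves part 3.

**Step 6: Variance of the regret.** If $x$ and $x'$ are the two slates, then
$$r_i-G_B(i)=(M_D(x-q))_i+(M_J(x'-p))_i+z_i/2.$$
The first term has second moment $\mathbb Ev_D(i)/m\le4\mathcal E+2V$. By (4), the second has second moment at most $\frac32\mathbb Ev_J(i)/m\le\frac32\mathcal E+3V$. By (6), the third has second moment at most $\mathcal E+\frac94V$. Three times the sum is at most $22(V+\mathcal E)$, which proves part 4.

**Step 7: Tails.** The deterministic bound follows from $|Y_i|\le|B\setminus J|$, $|Y'_i|\le|J|$ and $p\ge q/2$.

Now consider any slate held from a distribution $p$ for at most $\tau$ rounds. Apply (F1) to its slots and then to its winners. With probability at least $1-2e^{-\lambda}$, we have $x(i)\le2p_i+\lambda/m$ and arm $i$ wins at most $4\tau x(i)+\lambda$ times. Since $\tau\ge m$, its surplus is then at most $5\lambda\tau(p_i+1/m)$ in absolute value. The two terms of $\widehat G_i$ are therefore bounded by $5\lambda\tau\omega_i$ and $10\lambda\tau\omega_i$, except with total probability $4e^{-\lambda}$. ∎

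## B Proofs for General Setting

### B.1 Proof of Theorem 4.1

We have $\tau\le2m+12T/S$. If $\tau>T$, then $K\tau/m>T$ and the bound is trivial. Otherwise there are at most $2T/\tau$ blocks, and so at most $6T/\tau\le S$ switches. For the analysis, complete the last block with zero matrices. Lemma 3.2 applies because $L\le\lambda$. Let $\mathbb E_b$ denote expectation given the history before block $b$.

**Step 1: Clipping.** By parts 1 and 5 of Lemma 3.2,
$$\sum_b\|\mathbb E_b\widetilde G_b-\mathbb E_br_b\|_\infty\le\frac{2T}\tau\cdot2\tau KT\cdot4e^{-\lambda}\le1.\tag{7}$$

**Step 2: Mirror descent.** Put $\eta=\gamma/(12\lambda)$. Since $|h_{b,i}|\le3\lambda\omega_{b,i}/\gamma$, we have $\eta|h_{b,i}|/\omega_{b,i}\le1/4$. First-order optimality and the three-point identity give, for $u\in\mathcal Q$,
$$\langle u-q_b,h_b\rangle\le\mathcal D_\psi(u,q_b)-\mathcal D_\psi(u,q_{b+1})+\big[\langle q_{b+1}-q_b,h_b\rangle-\mathcal D_\psi(q_{b+1},q_b)\big].$$
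For $y>-1$, both $(1+y)\ln(1+y)-y$ and $y-\ln(1+y)$ are at least $y^2/(2+2|y|)$. Write $q_{b+1,i}=q_{b,i}(1+y)$ and $v=\eta h_{b,i}/\omega_{b,i}$. Coordinate $i$ of the bracket is then at most
$$\frac{q_{b,i}\omega_{b,i}}\eta\Big(vy-\frac{y^2}{2+2|y|}\Big)\le\frac{q_{b,i}\omega_{b,i}}\eta v^2=\frac{\eta q_{b,i}h_{b,i}^2}{\omega_{b,i}}.$$
The inequality follows from $|v|\le1/4$ by treating $|y|\le1$ and $|y|>1$ separately. Moreover, $h_{b,i}^2\le\frac92\widetilde G_{b,i}^2+2c_{b,i}^2$ and $c_{b,i}\le2\lambda\omega_{b,i}/\gamma$. So the last expression is at most
$$q_{b,i}\big(\gamma\widetilde G_{b,i}^2/\omega_{b,i}+c_{b,i}/3\big).$$

Next we bound the cost of $c_b$. In the first block, $q_{1,i}\omega_{1,i}\le2/m$. Whenever $\bar\omega_{b,i}$ increases afterwards,
$$q_{b,i}(\bar\omega_{b,i}-\bar\omega_{b-1,i})=\frac1m\Big(1-\frac{\bar\omega_{b-1,i}-1}{\bar\omega_{b,i}-1}\Big)\le\frac1m\ln\frac{\bar\omega_{b,i}-1}{\bar\omega_{b-1,i}-1}.$$
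These logarithms sum to at most $\ln T$. Thus $\sum_b\langle q_b,c_b\rangle\le2\lambda^2K/(\gamma m)$. Also,
$$\mathcal D_\psi(u,q_1)=\psi(u)-\psi(q_1)\le\frac1\eta\Big(\ln K+\frac Km\ln T\Big)\le\frac{3\lambda^2K}{\gamma m}.$$
Summing over blocks gives
$$\max_{u\in\mathcal Q}\sum_b\langle u,h_b\rangle\le\frac{6\lambda^2K}{\gamma m}+\sum_b\Big(\langle q_b,\widetilde G_b\rangle+2\gamma\sum_i\frac{q_{b,i}\widetilde G_{b,i}^2}{\omega_{b,i}}\Big).\tag{8}$$

**Step 3: The bonuses cover the estimation error.** Fix an arm $i$ and an integer $1\le j\le\lceil\log_2(KT)\rceil$. Put
$$y_b=-\gamma2^{-j}\widetilde G_{b,i}\,\mathbb 1[\omega_{b,i}\le2^j].$$
Then $|y_b|\le\frac12$, so $e^{y_b-y_b^2}\le1+y_b$. It follows that $\exp\sum_b(y_b-y_b^2-\mathbb E_by_b)$ has expectation at most one. By Markov's inequality, this sum is at most $\lambda$, except with probability $e^{-\lambda}$.

Suppose this holds for all $i$ and $j$. Let $\bar\omega_i\in(1,KT]$ be the final running maximum, and choose $j$ with $\bar\omega_i\le2^j<2\bar\omega_i$. Then
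$$\sum_b\mathbb E_b\widetilde G_{b,i}\le\sum_b\big(\widetilde G_{b,i}+\gamma2^{-j}\widetilde G_{b,i}^2\big)+\frac{2^j\lambda}\gamma\le\sum_bh_{b,i}.$$
On every outcome, the left side exceeds the right by at most $8KT^2$. A union bound gives
$$\mathbb E\max_i\Big(\sum_b(\mathbb E_b\widetilde G_{b,i}-h_{b,i})\Big)_+\le8K^2T^2\lceil\log_2(KT)\rceil e^{-\lambda}\le1.\tag{9}$$

**Step 4: Conditional regret.** Replacing a unit vector $e_a$ by $(1-1/T)e_a+\mathbf 1/(KT)\in\mathcal Q$ changes its inner product with $\sum_b\mathbb E_br_b$ by at most 2. Combine this with (7)–(9), $|\widetilde G_{b,i}|\le|\widehat G_{b,i}|$, and parts 2 and 3 of Lemma 3.2:
$$\mathbb E\max_a\sum_b\mathbb E_br_{b,a}\le\frac{6\lambda^2K}{\gamma m}+5+\mathbb E\sum_b\big[160\gamma(V-\mathcal E_b)+132\gamma(V+\mathcal E_b)\big].$$

**Step 5: Realized regret.** We have $\gamma|r_{b,a}-\mathbb E_br_{b,a}|\le2\gamma\tau\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. By part 4 of Lemma 3.2,
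$$\mathbb E\exp\sum_b\big[\gamma(r_{b,a}-\mathbb E_br_{b,a})-22\gamma^2(V+\mathcal E_b)\big]\le1.$$
Summing over $a$ and applying Jensen's inequality gives
$$\mathbb E\max_a\sum_b(r_{b,a}-\mathbb E_br_{b,a})\le\frac{\ln K}\gamma+22\gamma\,\mathbb E\sum_b(V+\mathcal E_b).$$

**Step 6: Total regret.** Add the bounds of Steps 4 and 5. The coefficient of $\mathcal E_b$ is $(-160+132+22)\gamma<0$. Therefore
$$2\,\mathbb E[R_T]\le\frac{7\lambda^2K}{\gamma m}+\frac{628\gamma T}m(m^2+\chi^2\tau)+5
=O\Big(\frac{\lambda^3K\tau}m+\frac\lambda m\sqrt{KT(m^2+\chi^2\tau)}\Big).$$
Substituting $\tau\le2m+12T/S$ completes the proof. ∎

### B.2 Proofs of Theorem 4.2 (Parts 1 and 2) and Theorem 4.3

It suffices to construct random oblivious sequences, since averaging then gives a deterministic one. Let $\Gamma_a=e_a\mathbf 1^\top-\mathbf 1e_a^\top$. This matrix has cyclicity $0$ and Condorcet winner $a$, and $(\Gamma_ax)_a=1-x(a)$.

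We use the following consequence of Pinsker's inequality twice. If $K\geq4$ and the laws of the history satisfy $\frac1K\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac18$, then
$$\frac1K\sum_a\mathbb E_a\sum_t(1-x_t(a))\ge T\Big(1-\frac1K-\frac14\Big)\ge\frac T2.\tag{10}$$

**Part 1.** Compare $M_t=0$ with $M_t=\varepsilon\Gamma_a$, where $\varepsilon=\frac14\sqrt{K/T}$. Reveal the hidden pair of slots as well as the winner. The pair contains $a$ with probability at most $2x_t(a)$, and in that case its outcome contributes at most $\varepsilon^2$ to the divergence. The average divergence is thus at most $2\varepsilon^2T/K=\frac18$. By (10), some $a$ gives regret at least $\varepsilon T/4$.

**Part 2.** Let $n=\lceil4dS/K\rceil$. If $n>T$, then $KT/(dS)<4$ and the claim is trivial. Otherwise take $n$ disjoint intervals of length $\lfloor T/n\rfloor$.

Run the learner on zero matrices, and call $(a,I)$ *visited* if arm $a$ is played during interval $I$. The expected number of visited pairs is at most $d(S+n)\le\frac34Kn$. Some pair is therefore unvisited with probability at least $\frac14$.

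For this pair, set $M_t=\Gamma_a$ on $I$ and $M_t=0$ elsewhere. The two runs agree until $(a,I)$ is visited, even under submatrix feedback. The regret against $a$ is always nonnegative, and it equals $|I|/2$ when there is no visit. Its expectation is at least $T/(16n)$, and $n\le\max\{1,8dS/K\}$.

**Theorem 4.3.** The switching times divide the horizon into at most $S$ fixed segments. For each segment, draw independent utilities $u(i)\sim\mathrm{Bernoulli}(\frac12)$ and use $M_t(i,j)=u(i)-u(j)$ throughout it. Under hypothesis $a$, raise the mean of $u(a)$ by $\varepsilon=\min\{\frac14,\sqrt{K/(32mS)}\}$.

Reveal the utilities of the played arms. A segment contributes at most $4\varepsilon^2$ to the divergence if it uses $a$, and nothing otherwise. The average divergence is at most $4\varepsilon^2mS/K\le\frac18$. Each slate is chosen independently of its segment's utilities, so
$$\mathbb E_aR_T(a)=\frac\varepsilon2\,\mathbb E_a\sum_t(1-x_t(a)).$$
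By (10), this is at least $\varepsilon T/4$ for some $a$. ∎

### B.3 Proof of Theorem 4.2 (Part 3)

Assume $\chi>0$, since the claim is otherwise trivial. A learner with submatrix feedback can simulate the winner, so we consider only such learners. We extend their behavior arbitrarily to real matrices outside the allowed class. Let $U_t$ be the support of $x_t$, with $U_0=\emptyset$.

**Step 1: Construction.** Let $\mathcal V$ be the space of skew-symmetric matrices with zero row sums, equipped with the Frobenius norm. Let $\xi_t$ be independent standard Gaussians on $\mathcal V$, and take $\rho$ from (F4). Define
$$\sigma=\frac\chi{9\lambda},\qquad\varepsilon=\min\Big\{\frac12,\frac\sigma{48d}\sqrt{\frac K{\lambda S}}\Big\},\qquad N_0=0,\quad N_t=N_{\rho(t)}+\sigma\xi_t.$$
Under the null hypothesis $M_t=N_t$. Under hypothesis $a$, $M_t=N_t+\varepsilon\Gamma_a$.

By (F4), each entry of $N_t$ has variance at most $\lambda\sigma^2$. Hence all entries in all rounds lie in $[-\chi/6,\chi/6]$, except with probability $\delta\le K^2Te^{-\lambda}\le1/(16T)$. When they do, the matrices are valid margins with cyclicity at most $\chi$. Otherwise the actual adversary uses zero matrices throughout.

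We analyze the Gaussian experiment without this replacement, and correct for it at the end. Under its null hypothesis, the expected number of switches is at most $S+T\delta\le2S$.

**Step 2: Concealing the advantage.** For $|U|\le d$, set $H_a(U)=0$ if $a\notin U$. If $a\in U$, set
$$H_a(U)=uv^\top-vu^\top,\qquad u=e_a-\frac{\mathbf 1_{U^c}}{|U^c|},\qquad v=\mathbf 1_U-\frac{|U|}{|U^c|}\mathbf 1_{U^c}.$$
In both cases $H_a(U)\in\mathcal V$, and it agrees with $\Gamma_a$ on $U\times U$. Since $|U|\le|U^c|$, we have $\|u\|_2^2\le2$ and $\|v\|_2^2\le2d$. So $\|H_a(U)\|_F^2\le8d$, and
$$\sum_a\|H_a(U)\|_F^2\le8d^2.\tag{11}$$

**Step 3: Information per switch.** Put $Z_t=N_t$ under the null, and $Z_t=N_t+\varepsilon H_a(U_t)$ under hypothesis $a$. The feedback is always the restriction of $Z_t$ to $U_t\times U_t$. Thus $x_t$ is the same function of the learner's random seed and $Z_1,\dots,Z_{t-1}$ under every hypothesis.

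Let $\mathbb P_0$ and $\mathbb P_a$ be the joint laws of the seed and $(Z_t)_{t\le T}$. Given the past, $Z_t$ is Gaussian on $\mathcal V$ with covariance $\sigma^2$ times the identity. Its mean is $Z_{\rho(t)}$ under $\mathbb P_0$, and is shifted by $\varepsilon(H_a(U_t)-H_a(U_{\rho(t)}))$ under $\mathbb P_a$.

The shift vanishes unless a switch occurs in $(\rho(t),t]$. By (F4), each switch lies in at most $\lambda$ such intervals. The chain rule and (11) give
$$\frac1K\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac1K\cdot\frac{\varepsilon^2}{2\sigma^2}\cdot32d^2\cdot2\lambda S\le\frac1{72}.$$
By Pinsker's inequality, the average total variation distance is at most $\frac1{12}$.

**Step 4: Bounded lower estimates of regret.** Define the following functions of the history:
$$y=\sum_tZ_tx_t,\qquad\mu_a=\varepsilon\sum_t\Big(\frac1K-x_t(a)\Big),\qquad g_a=y_a+\varepsilon\sum_t\mathbb 1[a\notin U_t]-\mu_a,$$
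$$F_0=\min\{\max_iy_i,\ \varepsilon T\},\qquad F_a=\mu_a+\min\{(g_a)_+,\ \varepsilon T\}.$$
The coordinates of $y$ sum to zero. Under the null, therefore, $2R_T=\max_iy_i\ge F_0\ge0$.

Under hypothesis $a$, the vector $\sum_tM_tx_t$ has average coordinate $\mu_a$. Its $a$-th coordinate is $\mu_a+g_a$, because $((\Gamma_a-H_a(U_t))x_t)_a=\mathbb 1[a\notin U_t]$. Hence $2R_T\ge F_a$.

**Step 5: Conclusion.** On every history,
$$\sum_a\mu_a=0,\qquad\frac1K\sum_ag_a\ge\frac{\varepsilon T}2,\qquad g_a\le y_a+\varepsilon T.$$
The last inequality implies $g_a\le\min\{(g_a)_+,\varepsilon T\}+\max_iy_i$. It follows that
$$F_0+\frac1K\sum_aF_a\ge\frac{\varepsilon T}2.$$
(If $\max_iy_i>\varepsilon T$, this holds because the average of the $F_a$ is nonnegative.)

Each $F_a$ lies in $[-\varepsilon T,2\varepsilon T]$, so Step 3 gives
$$\mathbb E_0F_0+\frac1K\sum_a\mathbb E_aF_a\ge\frac{\varepsilon T}2-\frac{3\varepsilon T}{12}=\frac{\varepsilon T}4.$$
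Under some hypothesis, the corresponding $F$ has expectation at least $\varepsilon T/8$. Finally, $|F|\le T$, and $|2R_T|\le T$ against the actual adversary. Passing to that adversary gives $2\,\mathbb E[R_T]\ge\varepsilon T/8-2T\delta$, as required. ∎

## C Proofs for Condorcet Setting

We prove Theorem 5.1. There are at most $\log_2T+1\le\lambda$ epochs, so the budget is respected. If $s=0$, part (i) is trivial and part (ii) does not apply. If $\lambda K>T$, both parts are trivial, using $\sum_{i\ne a^\star}1/\Delta_i\ge K$ for part (ii). In the remaining case, every epoch that starts has $N\le2T$.

**Step 1: Regular blocks.** Call a block *regular* if its slate satisfies $\alpha\tau x(i)\le q_i/2$ for all $i$. While all blocks are regular, $\tilde q$ is a probability vector. Normalization then only raises the surviving weights, so every active arm has weight at least $1/(2k)$. For such weights,
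$$\frac{mq_i}{2\alpha\tau}\ge24\lambda q_i(m+k)\ge2mq_i+\lambda.$$
By (F1), the probability that some block is irregular is at most $KTe^{-\lambda}$.

**Step 2: One block.** Consider a block $D$ before which all blocks were regular and $a=a^\star$ is active. Condition on the past, and set
$$g=(M_Dq)_a\ge0,\qquad n=mx(a),\qquad X=\frac{\alpha Y_a}{q_a},\qquad\kappa=\frac{\alpha\tau}{mq_a},\qquad\phi=6\lambda\kappa.$$
The choice of $\alpha$ and the bound $q_a\ge1/(2k)$ give $\phi(1+mq_a)\le\frac14$.

On a regular block, $X\ge-\kappa n\ge-\frac12$. Taylor's theorem and $(1-\kappa n)^{-\lambda-2}\le e^{\phi n}$ yield
$$\mathbb 1[\text{regular}]\,(1+X)^{-\lambda}\le1-\lambda X+\lambda^2X^2e^{\phi n}.\tag{12}$$
On an irregular block we read the left side as zero. The right side is always positive, so (12) still holds.

Assumption 2.1 gives $0\le\mu_a\le\tau n/m$ in (2). Therefore
$$\mathbb E[Y_a^2\mid x]\le\frac{2|D|n}m+\frac{\tau\mu_an}m.$$
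If $n'$ is binomial with at most $m$ trials and success probability $q_a$, then
$$\mathbb Ee^{\phi(1+n')}\le e^{2\phi(1+mq_a)}\le e^{1/2},\qquad\mathbb E[n'e^{\phi(1+n')}]\le e^{3/4}mq_a.$$
Conditioning on one slot gives $\mathbb E[ne^{\phi n}]\le2mq_a$. A nonzero term of $\mu_a$ in (2) has one slot equal to $a$ and another different from $a$. Conditioning on these two slots gives $\mathbb E[\mu_ane^{\phi n}]\le3q_ag(1+mq_a)$. Hence
$$\lambda^2\mathbb E[X^2e^{\phi n}]\le\frac{4\lambda^2\alpha^2|D|}{q_a}+3\lambda^2\alpha^2\tau g\Big(1+\frac1{mq_a}\Big)\le\frac{\lambda|D|}{8N}+\frac{\lambda\alpha g}8.$$
Since $\mathbb EX=\alpha g$, inequality (12) implies
$$\mathbb E\Big[\mathbb 1[\text{regular}]\,(1+X)^{-\lambda}\exp\Big(\frac{\lambda\alpha g}2-\frac{\lambda|D|}{8N}\Big)\Big]\le1.\tag{13}$$

**Step 3: One epoch.** Multiply the factors in (13) over the blocks of an epoch, stopping after an irregular block or the removal of $a^\star$. The product is a nonnegative supermartingale. By (F3), it stays below $e^{\lambda/2}$, except with probability $e^{-\lambda/2}$. If it does and all blocks are regular, then after each block $b$ of the epoch,
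$$\ln(k\tilde q_{a^\star})\ge\sum_{b'\le b}\ln(1+X_{b'})\ge\frac\alpha2\sum_{b'\le b}g_{b'}-\frac58.$$
As $\frac58<\ln2$, the arm $a^\star$ is never removed. As $\tilde q_{a^\star}\le1$, the quantity $\Lambda_e:=\frac12\sum_{b\text{ in epoch }e}g_b$ is at most $\ln(2K)/\alpha$.

We have $\mathbb E[R_T^{\mathrm C}]=\mathbb E\sum_e\Lambda_e$. The total failure probability is at most $KTe^{-\lambda}+Te^{-\lambda/2}\le1/T$, so failures contribute at most one. From now on, assume that no failure occurs.

If $k=1$, then $\Lambda_e=0$. If $k\ge2$, then $\lambda(1+k/m)\le\lambda k\le\sqrt{\lambda kN}$. Together with $\tau\le1+2\lambda N/S$, this gives
$$\Lambda_e\le\ln(2K)\Big(56\sqrt{\lambda kN}+\frac{96\lambda^2N(1+k/m)}S\Big).\tag{14}$$

**Step 4: Adversarial bound.** Sum (14) over the doubling epochs, using $k\le K$ and $1+k/m\le2K/m$. This proves part (i).

**Step 5: Stochastic bound.** Write $k_e$ and $N_e$ for the parameters of epoch $e$, and let $\beta_e=\sqrt{k_eN_e}$. Since
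$$N_e(1+k_e/m)\le\sqrt2\,\beta_e\big(\sqrt T+\sqrt{KT}/m\big),$$
the condition on $S$ and (14) give $\Lambda_e\le A\beta_e$, where $A=192\sqrt\lambda\ln(2K)$.

Consider only epochs with $k_e\ge2$. Call one *slow* if it is followed by another such epoch and $k_{e+1}\ge k_e/8$. After a slow epoch, $\beta_{e+1}\le\sqrt2\beta_e$. After any other epoch with such a successor, $\beta_{e+1}\le\beta_e/2$. Hence
$$\sum_e\beta_e\le2\beta_0+2\sum_{e\text{ slow}}\beta_e.\tag{15}$$

A slow epoch is completed, and each of its survivors has weight at least $1/(2k_e)$ throughout. Thus
$$\frac{N_e}{2k_e}\sum_{i\text{ survives}}\Delta_i\le\Lambda_e\le A\beta_e.$$
Put $\varepsilon_e=64A\sqrt{k_e/N_e}$. By the last display, at most $k_e/32$ survivors have a gap above $\varepsilon_e$. There are at least $k_{e+1}-1\ge k_e/16$ suboptimal survivors, so at least $k_e/32$ of them have a gap of at most $\varepsilon_e$. Therefore
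$$\beta_e=\frac{64Ak_e}{\varepsilon_e}\le2048A\sum_{i\ne a^\star}\frac{\mathbb 1[\Delta_i\le\varepsilon_e]}{\varepsilon_e}.$$
Because $\varepsilon_{e+1}\le\varepsilon_e/\sqrt2$, we have $\sum_e\mathbb 1[\Delta_i\le\varepsilon_e]/\varepsilon_e\le4/\Delta_i$. Substituting into (15), with $\beta_0=O(K\sqrt\lambda)$, gives
$$\sum_e\Lambda_e=O\Big(A^2\sum_{i\ne a^\star}\frac1{\Delta_i}\Big).$$
Since $\lambda\le8\ln T$, this proves part (ii). ∎

## D Additional Technical Results

**(F1) Chernoff bound.** If $Z$ is a sum of independent indicators with $\mathbb EZ\le\mu$, then $\Pr[Z\ge2\mu+\lambda]\le e^{-\lambda}$. This follows from $\mathbb Ee^Z\le e^{(e-1)\mu}$.

**(F2) Variance of a U-statistic (Hoeffding, 1948).** Let $X_1,\dots,X_m$ be i.i.d., and let $W$ be the average of a bounded symmetric kernel $h(X_k,X_l)$ over $k\ne l$. Put $\zeta_1=\operatorname{Var}\mathbb E[h(X_1,X_2)\mid X_1]$ and $\zeta_2=\operatorname{Var}h(X_1,X_2)$. Then $2\zeta_1\le\zeta_2$, and
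$$\operatorname{Var}W=\frac{4(m-2)\zeta_1+2\zeta_2}{m(m-1)}\le\min\Big\{\frac{4\zeta_1}m+\frac{4\zeta_2}{m^2},\ \frac{2\zeta_2}m\Big\}.$$

**(F3) Ville's inequality.** A nonnegative supermartingale that starts at one ever reaches $z>0$ with probability at most $1/z$.

**(F4) Multi-scale parents (Dekel et al., 2014).** Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. From any $t\le T$, at most $\lfloor\log_2T\rfloor+1$ applications of $\rho$ lead to $0$. Each round belongs to at most $\lfloor\log_2T\rfloor+1$ of the intervals $(\rho(t),t]$ with $t\le T$. Both bounds are at most $\lambda$.
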